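# The Limits of Learning Small Decision Trees from Implication Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Neider, Madhusudan and Roth learn invariants as decision trees from positive, negative and implication (ICE) examples, using heuristics to keep the trees small. We determine how close to the smallest tree an efficient learner can come.

Fix $k\ge2$ integer variables and a finite set of polynomial attributes that includes the variables, such as the octagonal attributes. Without implications, a smallest consistent tree can be computed in polynomial time. For ICE samples with $N$ points, we give a polynomial-time learner that comes within a factor $O(N^{1-1/k})$ of the smallest tree. We prove that the factor $N^{1-1/k-\varepsilon}$ is unattainable for every $\varepsilon>0$ unless P = NP, even if the implications form disjoint paths.

When the number $d$ of Boolean attributes may grow, we show under the Exponential Time Hypothesis that every polynomial-time tree learner needs $2^{d/\mathrm{polylog}\,d}$ leaves on some samples that are consistent with a decision list of size at most $d$.

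**Keywords** Invariant synthesis, ICE learning, decision trees, approximation algorithms, hardness of approximation

## 1. Introduction

A black-box invariant synthesizer alternates between a learner, which proposes a predicate, and a verifier, which refutes it with concrete program states. In the ICE model [12], a refutation is a state that must be included, a state that must be excluded, or an implication $(p,p')$ demanding that $p'$ be included whenever $p$ is.

**Small Trees from ICE Samples:** Garg et al. [13] showed how to build a decision tree consistent with such a sample in polynomial time. A tree that merely memorizes the sample is a poor conjecture, so they designed two splitting measures that use the implications to steer towards small trees. These measures perform well in experiments, but come with no bound on the size of the result.

There is reason to hope for a strong bound. Many of the benchmarks in [13] have few variables, and the default attributes are the combinations $\pm x\pm y$. For a fixed number of attributes and a fully labeled sample, dynamic programming finds a *smallest* tree in polynomial time [16]. We ask how much of this survives when implications are added.

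**The Answer:** Fix $k$ integer variables and a finite set of polynomial attributes containing them. A learner has *ratio* $\rho(N)$ if, on samples with $N$ points, it returns a consistent tree at most $\rho(N)$ times larger than the smallest one. Ratio $N$ is trivial. We show that, unless P = NP, the best exponent attainable in polynomial time is exactly $1-1/k$.

Our first contribution is an example on which the learner implemented in [13] has ratio $\Omega(N)$. It works for linear attributes and for *every* splitting measure (Section 2).

Our second contribution is a polynomial-time learner with ratio $O(N^{1-1/k})$ (Section 3). It chooses its splits without looking at labels or implications, and then decides all labels together by a minimum cut. For $k\ge2$ it can be made convergent in the sense of [13].

Our third and main contribution is the matching lower bound (Section 4). For $k\ge 2$, it is NP-hard to distinguish samples that admit a tree of size $N^{1/k+\varepsilon}$ from samples that require size $N^{1-\varepsilon}$. With two variables and octagonal attributes, implications therefore move the best ratio from $1$ to essentially $\sqrt N$. The hard samples consist of executions of a deterministic, terminating program.

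Finally, we let the number $d$ of Boolean attributes grow (Section 5). Under the Exponential Time Hypothesis (ETH), the gap between the trees that exist and those that can be found in polynomial time becomes nearly exponential in $d$.

**Related Work** The learner of [13] has been extended to Horn constraints [9] and to generated attributes [5]. We know of no previous nontrivial approximation guarantee for trees learned from ICE samples, nor of a hardness-of-approximation result for them with fixed attributes. Feldman et al. [11] prove information-theoretic lower bounds on the number of queries needed for invariant inference. Our bounds concern the computation within a single round. Shati et al. [23] use SAT solvers to build trees under must-link and cannot-link constraints.

For labeled samples, small trees are known to be hard to approximate [1, 14, 17, 18]. Those results need a growing number of attributes, as they must in view of the algorithm of Kobourov et al. [16]. The result of Section 5 also has no labeled counterpart. Rivest [22] finds a consistent decision list in polynomial time, and Ehrenfeucht and Haussler [8] find a tree of size $d^{O(\log s)}$ whenever one of size $s$ exists.

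We borrow several techniques. The flow network in Section 3 is Lawler's network for hypergraph cuts [19], and the reweighting argument comes from geometric range searching [6, 20]. Section 4 uses the long code [4] and decodes functions with few relevant inputs, as Austrin, Guruswami and Håstad do [3]. The new part is a layout that converts sensitivity $k$ into tree size $t^k$, using only $k$ variables and disjoint implication paths. The counting argument in Section 5 follows Feige et al. [10].

## 2. Background: Decision Trees and ICE Samples

In Sections 2–4 we fix a finite set $A\subseteq\mathbb Z[x_1,\dots,x_k]$ of *attributes* containing $x_1,\dots,x_k$. Let $D=|A|$, and let $\Delta\ge2$ bound the degrees of the attributes. Hidden constants may depend on $A$. Logarithms are binary.

A *test* is a predicate $a\le c$ with $a\in A$ and $c\in\mathbb Z$. A *decision tree* is a binary tree with tests at its inner nodes and labels $+$ or $-$ at its leaves. Its *size* is its number of leaves.

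An *ICE sample* $S=(S^+,S^-,S^\Rightarrow)$ consists of finite sets $S^+,S^-\subseteq\mathbb Z^k$ and a finite set $S^\Rightarrow$ of pairs of points, all written in binary. We write $X$ for the set of points occurring in $S$, and assume $N=|X|\ge2$. A labeling of $X$ is *consistent* if it is positive on $S^+$, is negative on $S^-$, and has no $(p,p')\in S^\Rightarrow$ with $p$ positive and $p'$ negative.

The sample is *satisfiable* if a consistent labeling exists, which can be checked by graph reachability. In that case $\mathrm{opt}(S)\le N$ denotes the least size of a consistent tree. Learners are only required to work on satisfiable samples.

A test *crosses* a set of points if it is not constant on the set. A set is *mixed* under a labeling if it contains both labels. We use ETH in the form that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [15].

**The Greedy Learner** Algorithm 2 of [13] has three properties, regardless of how it chooses splits:

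- It finishes one subtree of a node before starting the other.
- It labels a leaf negative only if the leaf contains a point already known to be negative.
- A point becomes known to be negative only by lying in $S^-$, lying in a finished negative leaf, or implying a point known to be negative.

These properties alone can force a large tree.

**Proposition 1.** *Suppose that all attributes are linear. For infinitely many $N$ there is a sample with $\mathrm{opt}(S)\le7$ on which Algorithm 2 of [13] returns a tree of size at least $(N-3)/4$, however it chooses its splits.*

*Proof of Proposition 1.* Let $t\ge2$. On the $x_1$-axis, place four runs of $2t$ consecutive points in the order $P_2,P_4,P_1,P_3$, with one positive point between neighboring runs. Thus $N=8t+3$. Divide the points of the runs into groups $G_0,\dots,G_4$ so that $P_i$ alternates between $G_{i-1}$ and $G_i$. Join each group into a cycle of implications, and let $S^-=G_0$. Labeling all runs negative is consistent and takes seven leaves.

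Suppose the algorithm returns fewer than $2t$ leaves. Each leaf meets the axis in an interval, so the labels cannot alternate along any run. Hence all groups are negative. A leaf that meets a run is therefore negative and meets no other run.

Let $\ell_i$ be the first finished leaf that meets $P_i\cup\dots\cup P_4$. When it is reached, all points known to be negative lie in $G_0\cup\dots\cup G_{i-1}$. It must contain such a point, so it meets $P_i$. Thus $\ell_1,\ell_2,\ell_3,\ell_4$ are distinct and are finished in this order.

The test at their lowest common ancestor splits the sequence $(2,4,1,3)$ into a nonempty prefix and a nonempty suffix. The part finished first must be $\{1\}$, $\{1,2\}$ or $\{1,2,3\}$. None of these is a prefix or a suffix, a contradiction. □

## 3. Learning Decision Trees by Minimum Cuts

Proposition 1 shows that a better splitting measure is not enough. Our learner instead builds a tree that separates all points, and chooses the labels afterwards.

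**Labeling and Pruning** The following lemma chooses all labels at once.

**Lemma 1.** *Given a satisfiable sample and a family $\mathcal F$ of nonempty subsets of $X$, one can find in polynomial time a consistent labeling that minimizes the number of mixed members of $\mathcal F$.*

*Proof of Lemma 1.* Build a network whose nodes are a source, a sink, the points of $X$, and two nodes $F',F''$ for each $F\in\mathcal F$. Each arc $F'\to F''$ has capacity one. Add arcs of infinite capacity:

- from the source to each point of $S^+$, and from each point of $S^-$ to the sink;
- $p\to p'$ for each implication $(p,p')$;
- $p\to F'$ and $F''\to p$ for each $p\in F$.

Given a finite cut, label the points on the source side positive and the others negative. This labeling is consistent. If $F$ is mixed, then $F'$ is on the source side and $F''$ is not, so $F$ contributes one to the cut.

Conversely, take a consistent labeling. Put on the source side all positive points, each $F'$ for which $F$ has a positive point, and each $F''$ for which $F$ is entirely positive. The capacity of this cut is the number of mixed sets. A minimum cut therefore gives the required labeling. □

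**Definition 1** (Skeleton)**.** *A skeleton is a decision tree without leaf labels in which each leaf receives exactly one point of $X$. For a node $v$, let $X_v$ be the set of points reaching $v$. For a test $\theta$, let $\mathrm{cr}_K(\theta)$ be the number of nodes $v$ of the skeleton $K$ such that $\theta$ crosses $X_v$.*

A skeleton has $N-1$ inner nodes, so $\mathrm{cr}_K(\theta)<N$. To *prune* $K$, apply Lemma 1 to the sets $X_v$, and turn every topmost unmixed node into a leaf carrying the label of its points.

**Lemma 2.** *Let $T$ be any consistent tree. Pruning $K$ gives a consistent tree of size at most $1+\sum_\theta\mathrm{cr}_K(\theta)$, where $\theta$ ranges over the tests of $T$.*

*Proof of Lemma 2.* Ancestors of mixed nodes are mixed, so the inner nodes of the pruned tree are exactly the mixed nodes. If no test of $T$ crosses $X_v$, then all of $X_v$ reaches the same leaf of $T$. The labeling defined by $T$ thus has at most $\sum_\theta\mathrm{cr}_K(\theta)$ mixed nodes, and the labeling from Lemma 1 has no more. □

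**Choosing the Skeleton** We do not know which tests an optimal tree uses, so we want all tests to cross few nodes. It suffices to consider
$$\Theta=\{\,a\le a(p) : a\in A,\ p\in X\,\},$$
since any other test either agrees on $X$ with one of these or is false on all of $X$.

**Lemma 3.** *Let $k\ge2$. There is a bound $\kappa=O(N^{1-1/k})$ such that, given positive rational weights $\omega$ on $\Theta$, one can construct in polynomial time a skeleton $K$ with*
$$\sum_{\theta\in\Theta}\omega(\theta)\,\mathrm{cr}_K(\theta)\le\kappa\sum_{\theta\in\Theta}\omega(\theta).$$

*Proof of Lemma 3.* Scale the total weight to one. For each attribute separately, sort its tests by threshold and assign them consecutive intervals, open on the left, of lengths $\omega(\theta)$, starting from $0$. For $j\ge1$, let $\Theta_j$ contain the tests whose intervals contain a multiple of $2^{-j}$. Then $\Theta_1\subseteq\Theta_2\subseteq\cdots$ and $|\Theta_j|\le D2^j$. A *$j$-cell* is a maximal set of points of $X$ that agree on all tests in $\Theta_j$.

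The tests crossing a given $j$-cell have total weight at most $D2^{-j}$. Indeed, those belonging to one attribute are consecutive, and none is in $\Theta_j$. Their intervals therefore join into an interval containing no multiple of $2^{-j}$.

To count cells we use Warren's theorem [25]: any $r\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables take at most $(4e\Delta r/k)^k$ sign vectors in $\{+,-\}^r$. At an integer point, the test $a\le c$ is determined by the sign of $2a-2c-1$, which is never zero. So there are at most $C2^{jk}$ $j$-cells, where $C=(4e\Delta D/k)^k$.

Let $J=\lceil(\log N)/k\rceil$, and grow $K$ from a single leaf in phases. In phase $j=1,\dots,J$, as long as some test in $\Theta_j$ crosses some leaf, split that leaf by that test. After phase $j$, the leaves are the $j$-cells. In a final phase, split by arbitrary crossing tests until all leaves are singletons. This is possible because the variables are attributes.

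Phase $j\le J$ splits at most $C2^{jk}$ nodes. Each is crossed by weight at most $D2^{1-j}$: this is trivial for $j=1$, and for $j>1$ the node lies in a $(j-1)$-cell. The final phase splits fewer than $N$ nodes, each lying in a $J$-cell. Since $N^{1/k}\le2^J\le2N^{1/k}$ and $k\ge2$,
$$\sum_\theta\omega(\theta)\,\mathrm{cr}_K(\theta)\le 2CD\sum_{j=1}^J2^{j(k-1)}+ND2^{-J}\le(2^{k+1}C+1)DN^{1-1/k}.$$
Let $\kappa$ be the right-hand side. □

Lemma 3 controls only a weighted average. Algorithm 1 therefore tries several skeletons, raising the weights of tests that have crossed many nodes.

> **Algorithm 1:** The minimum-cut ICE learner, for $k\ge2$
>
> **input:** a satisfiable ICE sample $S$
>
> 1. Set $\omega(\theta)\leftarrow1$ for all $\theta\in\Theta$, and $R\leftarrow N\lceil\log|\Theta|\rceil$.
> 2. For $i=1,\dots,R$:
>    - build a skeleton $K_i$ for $\omega$ by Lemma 3;
>    - prune a copy of $K_i$ to obtain $T_i$;
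>    - multiply each $\omega(\theta)$ by $1+\mathrm{cr}_{K_i}(\theta)/N$.
> 3. Return the smallest $T_i$.

**Theorem 1.** *For every fixed $k\ge1$ and fixed attribute set $A$ as in Section 2, there is a deterministic polynomial-time learner with ratio $O(N^{1-1/k})$.*

*Proof of Theorem 1.* Let $k\ge2$. The weights have polynomially many bits, so Algorithm 1 runs in polynomial time. By Lemma 3, each iteration multiplies the total weight by at most $1+\kappa/N$. Since $2^y\le1+y$ for $0\le y\le1$, the final weight of each $\theta\in\Theta$ satisfies
$$2^{\sum_i\mathrm{cr}_{K_i}(\theta)/N}\le\omega(\theta)\le|\Theta|\,e^{\kappa R/N}.$$
Taking logarithms gives $\frac1R\sum_i\mathrm{cr}_{K_i}(\theta)\le1+2\kappa$.

Sum this over the at most $\mathrm{opt}(S)-1$ tests of an optimal tree. By Lemma 2, the average size of the $T_i$ is at most $(1+2\kappa)\,\mathrm{opt}(S)$.

For $k=1$, sort the points and apply Lemma 1 to the pairs of neighbors. A test changes its value at most $\Delta$ times along the line, so the resulting labeling has at most $\Delta(\mathrm{opt}(S)-1)$ mixed pairs. One test on $x_1$ for each mixed pair gives a tree of size at most $\Delta\,\mathrm{opt}(S)$. □

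**Corollary 1.** *For $k\ge2$, there is a polynomial-time learner with the same ratio that converges, with any honest teacher, whenever some decision tree over $A$ is an adequate inductive invariant.*

*Proof of Corollary 1.* First run the convergent Algorithm 3 of [13], which returns a consistent tree whose largest absolute threshold is as small as possible. Remove any test that does not cross its node. Return this tree if its size is at most $N^{1-1/k}$, and otherwise use Algorithm 1. The ratio is preserved.

Suppose an invariant has all its thresholds in $[-m,m]$. Then the first tree always has its thresholds in this range, and so has at most $(2m+2)^D$ leaves. In an infinite run each round adds a new constraint, so $N$ tends to infinity. From some round on, the first tree is always returned. But it defines one of finitely many predicates, and a consistent learner never repeats a refuted predicate. □

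## 4. A Matching Lower Bound

Throughout this section $k\ge2$. We build a sample from many $k$-dimensional grids of side about $t$. If a given formula is satisfiable, the labels in each grid can be made to depend on one coordinate, which costs $O(t)$ leaves per grid. Otherwise, the implications force some grid to cost $t^k$ leaves.

We use two published results. An instance of *Label Cover* is a bipartite graph $(U,V,E)$ with a map $\pi_e:[L]\to[L]$ on each edge. An assignment $\alpha:U\cup V\to[L]$ *satisfies* $e=(u,v)$ if $\pi_e(\alpha(u))=\alpha(v)$. The *value* of the instance is the largest fraction of edges satisfied by an assignment.

**Fact 1** ([2, 21])**.** *For every $\delta>0$ there are a constant $L$ and a polynomial-time reduction from 3-SAT to Label Cover over $[L]$ that maps satisfiable formulas to instances of value $1$, and unsatisfiable formulas to instances of value at most $\delta$.*

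Let $f$ be a Boolean function on the subsets of $[L]$, and write $\oplus$ for symmetric difference. An element $i$ is *sensitive at $Y$* if $f(Y\oplus\{i\})\ne f(Y)$. It is *relevant* if it is sensitive at some $Y$.

**Fact 2** (Simon [24])**.** *If at most $s$ elements are sensitive at each $Y$, then at most $s4^s$ elements are relevant.*

We fix $\delta=1/(2k4^k)$ and the corresponding $L$. By duplicating labels, we may assume $L\ge k$.

**A Grid That Needs Many Leaves** Fix a prime $q>2^{k-1}$. For $t\ge1$, let $Q=\{0,\dots,qt-1\}^k$. Coordinate $j$ is *on* at $g\in Q$ if
$$g_j\bmod q\in\{1,\dots,2^{j-1}\}.$$
An *anchor* is a point of $Q$ whose coordinates are all divisible by $q$. There are $t^k$ anchors, and no coordinate is on at an anchor.

**Lemma 4.** *The segment between any two distinct anchors contains a point of $Q$ at which exactly one coordinate is on.*

*Proof of Lemma 4.* Write the anchors as $g$ and $g+mh$, where $m$ is a positive integer and $h$ is an integer vector whose entries have greatest common divisor one. Some entry of $h$ is not divisible by $q$, so $q$ divides $m$. The points $g+sh$ with $0\le s<q$ therefore lie on the segment.

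Coordinate $i$ is on at none of these points if $q\mid h_i$, and at exactly $2^{i-1}$ of them otherwise. Let $j$ be the largest index with $q\nmid h_j$. Since $\sum_{i<j}2^{i-1}<2^{j-1}$, at one of these points coordinate $j$ is on and no other is. □

The leaves of a tree with linear tests are convex. For polynomial attributes, we get enough convexity by placing the sample far from the origin.

**Lemma 5.** *Given an integer $H\ge2$, one can compute in time polynomial in $\log H$ a point $z\in\mathbb Z^k$ with the following property. If two integer points of the box $z+[0,H]^k$ reach the same leaf of a decision tree over $A$, then so does every point on the segment between them.*

*Proof of Lemma 5.* Let $\Gamma\ge1$ be the sum of the absolute values of all coefficients of all first partial derivatives of all attributes. Put $\Lambda=2^{\Delta+1}\Gamma H$ and $z_j=\Lambda^{\Delta^{j-1}}$.

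Take integer points $p,p'$ in the box and $a\in A$. The directional derivative $P=\sum_j(p'_j-p_j)\,\partial a/\partial x_j$ has degree less than $\Delta$. Its coefficients are integers whose absolute values sum to at most $\Gamma H$.

For a monomial $x^\mu$ of $P$, let $e(\mu)=\sum_j\mu_j\Delta^{j-1}$. Distinct monomials have distinct values $e(\mu)$, since every $\mu_j<\Delta$. On the box we have $z_j\le x_j\le2z_j$, and hence
$$\Lambda^{e(\mu)}\le x^\mu\le2^\Delta\Lambda^{e(\mu)}.$$
If $P\neq0$, let $e^*$ be the largest $e(\mu)$ among its monomials. The corresponding term has absolute value at least $\Lambda^{e^*}$. All other terms together contribute at most $\Gamma H2^\Delta\Lambda^{e^*-1}=\Lambda^{e^*}/2$.

Thus $P$ is identically zero or has constant sign on the box, and $a$ is monotone along the segment. A test that agrees at the two endpoints is therefore constant on the segment. □

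**The Sample** Let $I$ be a Label Cover instance with $n$ vertices. A *name* is a pair $(w,Y)$ with $w\in U\cup V$ and $Y\subseteq[L]$. It stands for the statement "$\alpha(w)\in Y$". There are $M=n2^L$ names. Let $\sim$ be the least equivalence relation on names such that
$$(v,Y)\sim(u,\pi_e^{-1}(Y))\qquad\text{for all } e=(u,v)\in E,\ Y\subseteq[L].$$

A *block* is a tuple $(r,w,Y,i_1,\dots,i_k)$, where $r\in\{0,\dots,M\}$, $(w,Y)$ is a name, and $i_1,\dots,i_k$ are distinct elements of $[L]$. The blocks with first entry $r$ form *copy $r$*. There are $B=O(n^2)$ blocks, which we number $0,\dots,B-1$.

Take $z$ from Lemma 5 with $H=Bqt$. The sample $S(I,t)$ is defined as follows.

1. Block number $b$ contains the point $z+(bqt,0,\dots,0)+g$ for each $g\in Q$. Hence $N=B(qt)^k$.
2. In block $(r,w,Y,i_1,\dots,i_k)$, the point corresponding to $g$ has the name
$$\bigl(w,\ Y\oplus\{i_j:\text{coordinate } j\text{ is on at }g\}\bigr).$$
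3. Points with a name $(w,[L])$ are positive, and points with a name $(w,\emptyset)$ are negative.
4. For each $\sim$-class, list all points whose names are in that class, in nondecreasing order of copy. Add an implication from each point to the next.

The implications form at most $M$ vertex-disjoint paths. Every name occurs in every copy, because the anchors of a block $(r,w,Y,\dots)$ have the name $(w,Y)$.

**Lemma 6.** *If $I$ has value $1$, then $S(I,t)$ has a consistent tree of size at most $Bqt\le BN^{1/k}$.*

*Proof of Lemma 6.* Let $\alpha$ satisfy all edges. Label a point named $(w,Y)$ positive exactly when $\alpha(w)\in Y$. This respects $S^+$ and $S^-$. For an edge $e=(u,v)$, we have $\alpha(v)\in Y$ if and only if $\alpha(u)\in\pi_e^{-1}(Y)$. The labeling is therefore constant on each path, and so is consistent.

Inside a block, the label depends only on $g_j$ if $\alpha(w)=i_j$, and is constant if there is no such $j$. Separate the blocks by tests on $x_1$, and then cut each block into at most $qt$ slices along one coordinate. □

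**Lemma 7.** *If $I$ has value at most $\delta$, then every tree consistent with $S(I,t)$ has size at least $t^k=N/(Bq^k)$.*

*Proof of Lemma 7.* Fix a consistent tree. Along each path, its label changes at most once. The points of a path that lie in one copy are consecutive, so each path is mixed within at most one copy. There are at most $M$ paths and $M+1$ copies. Hence there is a copy $r$ in which the label of a point depends only on the $\sim$-class of its name.

Let $f_w(Y)$ be the label of the name $(w,Y)$ in copy $r$. Then $f_w(\emptyset)\ne f_w([L])$, and
$$f_v(Y)=f_u(\pi_e^{-1}(Y))\qquad\text{for every edge }e=(u,v).\tag{1}$$
Let $J_w$ be the set of elements relevant to $f_w$. It is nonempty because $f_w$ is not constant.

For every edge $e=(u,v)$ we have $J_v\subseteq\pi_e(J_u)$. Indeed, if $j$ is sensitive for $f_v$ at $Y$, then by (1) the function $f_u$ differs at $\pi_e^{-1}(Y)$ and $\pi_e^{-1}(Y)\oplus\pi_e^{-1}(\{j\})$. So some element of $\pi_e^{-1}(\{j\})$ is relevant to $f_u$.

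Suppose that every $f_w$ has fewer than $k$ sensitive elements at every set. By Fact 2, $|J_w|\le k4^k$ for all $w$. Choose $\alpha(v)\in J_v$ arbitrarily for $v\in V$, and $\alpha(u)\in J_u$ uniformly at random for $u\in U$. Each edge is satisfied with probability at least $1/(k4^k)>\delta$, which contradicts the assumption on $I$.

Hence some $f_w$ has distinct sensitive elements $i_1,\dots,i_k$ at some $Y$. In the block $(r,w,Y,i_1,\dots,i_k)$, all anchors have the label $f_w(Y)$, and every point with exactly one coordinate on has the opposite label. By Lemmas 4 and 5, no two anchors of this block reach the same leaf. □

The main result now follows by choosing $t$.

**Theorem 2.** *Fix $k\ge2$ and an attribute set $A$ as in Section 2. The following hold even for samples whose implications form vertex-disjoint paths.*

*a) For every $0<\varepsilon<1/4$, it is NP-hard to distinguish satisfiable samples with $\mathrm{opt}(S)\le N^{1/k+\varepsilon}$ from those with $\mathrm{opt}(S)\ge N^{1-\varepsilon}$. Consequently, unless P = NP, no polynomial-time learner has ratio $N^{1-1/k-\varepsilon}$.*

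*b) Under ETH, there is a constant $c$ such that no polynomial-time learner has ratio $N^{1-1/k}/(\log N)^c$ for all large $N$.*

*Proof of Part (a).* Apply Fact 1 and construct $S(I,t)$ with $t=(Bq^k)^{\lceil1/\varepsilon\rceil}$. This takes polynomial time. Since $N\ge t$, we have $Bq^k\le N^\varepsilon$, so Lemmas 6 and 7 give the two bounds.

If $S(I,t)$ is unsatisfiable, then so is the formula, by Lemma 6. In that case we output instead one positive and one negative point, for which $\mathrm{opt}=N=2$.

For the consequence, apply the first statement with $\varepsilon/3$. On the samples with small optimum, the learner would return a tree of size at most $N^{1-2\varepsilon/3}<N^{1-\varepsilon/3}$. □

*Proof of Part (b).* For a formula with $m$ clauses, we have $B=m^{O(1)}$. Take $t=2^{\lceil\sqrt m\rceil}$. The sample is built in time $2^{O(\sqrt m)}$, and $\log N\ge\sqrt m$. The bounds of Lemmas 6 and 7 differ by a factor of at least $N^{1-1/k}/(B^2q^k)$. For a suitable constant $c$ and all large $m$, we have $B^2q^k<(\log N)^c$. After rejecting unsatisfiable samples, we could thus use the learner to decide 3-SAT in time $2^{O(\sqrt m)}$. □

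The labeling in Lemma 6 is constant on each path, so Theorem 2 remains true if every implication is made two-way. Garg et al. [13] mention such equivalence constraints as a plausibly easier setting. Their approximation exponent is the same.

The bound also applies to invariant synthesis as a whole.

**Corollary 2.** *Fix $k\ge2$, $A$ and $\varepsilon>0$. Consider safe, deterministic, terminating programs over $k$ integer variables, given by explicit transition tables on $N$ states. Unless P = NP, no polynomial-time method always finds an adequate inductive decision-tree invariant within a factor $N^{1-1/k-\varepsilon}$ of the smallest one.*

*Proof of Corollary 2.* Read a satisfiable sample with disjoint paths as a program. Its initial states are $S^+$ and its error states are $S^-$. It steps along the implications and halts when none applies. Its adequate inductive invariants are exactly the predicates consistent with $S$. □

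This covers every consistent polynomial-time ICE learner paired with a teacher that scans the table. Each unsuccessful round reveals a new constraint, so there are at most $2N$ rounds.

## 5. Learning with Many Boolean Attributes

We now take points in $\{0,1\}^d$, where $d$ is part of the input and a test reads one coordinate. A *decision list* is a tree in which every inner node has a leaf as a child. The lower bound below holds even for formulas in disjunctive normal form (DNF). This includes trees, since each positive leaf is a term.

**Fact 3** (Dinur [7])**.** *There are constants $\gamma,c_0>0$ and a polynomial-time reduction that maps a 3-CNF formula with $m$ clauses, for large $m$, to a 3-CNF formula $\psi$ with at most $m\log^{c_0}m$ variables. If the input is satisfiable, so is $\psi$. Otherwise, every assignment falsifies at least a fraction $\gamma$ of the clauses of $\psi$.*

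Let $\psi$ have $n$ variables, in a fixed order. We use $d=2n$ attributes $b_{y,0},b_{y,1}$, two for each variable $y$. A partial assignment $\beta$ is identified with the point at which $b_{y,\beta(y)}$ is true for each $y$ in its domain, and all other attributes are false.

For $r\ge1$, define a sample $S'(\psi,r)$ as follows. For each nonempty set $Z$ of at most $3r$ variables, list the assignments to $Z$ in lexicographic order. Call one *bad* if it falsifies a clause whose variables all lie in $Z$.

1. The last assignment in the list is positive.
2. Each other assignment implies its successor.
3. Each bad assignment implies its predecessor, or is negative if it has none.

This sample has at most $(2n+1)^{3r}$ points.

**Lemma 8.** *If $\psi$ is satisfiable, then $S'(\psi,r)$ is consistent with a decision list of size $n+1$. If every assignment falsifies at least a fraction $\gamma$ of the clauses, then every consistent DNF has at least $(1-\gamma)^{-r}$ terms.*

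*Proof of Lemma 8.* Let $\alpha$ satisfy $\psi$. Label an assignment $\beta$ to $Z$ positive exactly when $\beta\ge\alpha|_Z$ lexicographically. The first two conditions hold. A bad assignment differs from $\alpha|_Z$, so if it is positive, it has a positive predecessor. This gives the third condition.

A decision list computes this labeling by testing $b_{y,1-\alpha(y)}$ for each variable $y$ in order. At the first true test, it answers $+$ if $\alpha(y)=0$ and $-$ otherwise. If no test is true, it answers $+$.

For the second claim, fix a consistent DNF. For each $Z$, let $\beta_Z$ be the first positive assignment to $Z$. It exists by the first condition, and it is not bad by the third. Charge $Z$ to a term that is true at $\beta_Z$.

Suppose that $Z$ and $Z'$ are charged to the same term, with $\beta_Z(y)=1$ and $\beta_{Z'}(y)=0$ for some $y$. Then the term mentions neither $b_{y,0}$ nor $b_{y,1}$. It stays true when we reset $y$ to $0$ in $\beta_Z$, which contradicts the minimality of $\beta_Z$. Hence all the $\beta_Z$ charged to one term extend to a single total assignment.

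Now draw $r$ clauses independently and uniformly, and let $Z$ be the set of their variables. The assignment $\beta_Z$ satisfies all of them. So $Z$ is charged to a given term only if that term's total assignment satisfies all $r$ clauses, which has probability at most $(1-\gamma)^r$. As $Z$ is always charged to some term, the bound follows. □

**Theorem 3.** *Under ETH, there is a constant $c$ for which no algorithm does the following for all large $d$. Given an ICE sample over $d$ Boolean attributes that is consistent with a decision list of size at most $d$, it returns, in time polynomial in the size of the sample, a consistent decision tree or DNF with at most $2^{d/\log^cd}$ leaves or terms.*

*Proof of Theorem 3.* Apply Fact 3 to a formula with $m$ clauses, and add unused variables so that $n=\lceil m\log^{c_0}m\rceil$. Take $r=\lceil m/\log^2m\rceil$ and $c=c_0+3$. The sample $S'(\psi,r)$ can be built in time $2^{O(m/\log m)}$. For large $m$ we have $d/\log^cd=O(m/\log^3m)<\gamma r$, and therefore
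$$2^{d/\log^cd}<2^{\gamma r}\le(1-\gamma)^{-r}.$$
Run the supposed algorithm for its polynomial time bound, and accept if it returns a consistent hypothesis of the promised size. By Lemma 8, this decides 3-SAT in time $2^{O(m/\log m)}$, contradicting ETH. □

## 6. Conclusions

With $k$ integer variables and fixed polynomial attributes, the smallest decision tree consistent with an ICE sample can be approximated within $O(N^{1-1/k})$, and the exponent is optimal unless P = NP. For linear attributes, no splitting measure lets the greedy learner of [13] reach this exponent. Choosing all labels by a minimum cut does.

These are worst-case results, and we have not evaluated Algorithm 1 experimentally. The lower bounds concern trees (and DNFs in Section 5), and do not extend to arbitrary formulas.

Two questions remain open. The first is whether, for fixed $k\ge2$, a tree of size polynomial in $\mathrm{opt}(S)$ can be found efficiently. By Theorem 2, the degree of the polynomial would have to be at least $k$ unless P = NP. The second is whether the exponent $1-1/k$ is attainable for Horn samples [9], where our lower bound applies but the minimum-cut construction does not.

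## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[3] P. Austrin, V. Guruswami, and J. Håstad. (2+ε)-Sat is NP-hard. *SIAM J. Comput.*, 46(5), 2017.

[4] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 27(3), 1998.

[5] A. Bouajjani, W.-A. Boutglay, and P. Habermehl. Data-driven numerical invariant synthesis with automatic generation of attributes. In *CAV*, 2022.

[6] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4, 1989.

[7] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

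[8] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inf. Comput.*, 82(3), 1989.

[9] P. Ezudheen, D. Neider, D. D'Souza, P. Garg, and P. Madhusudan. Horn-ICE learning for synthesizing invariants and contracts. In *OOPSLA*, 2018.

[10] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43(2), 1996.

[11] Y. M. Y. Feldman, N. Immerman, M. Sagiv, and S. Shoham. Complexity and information in invariant inference. In *POPL*, 2020.

[12] P. Garg, C. Löding, P. Madhusudan, and D. Neider. ICE: A robust framework for learning invariants. In *CAV*, 2014.

[13] P. Garg, D. Neider, P. Madhusudan, and D. Roth. Learning invariants using decision trees and implication counterexamples. In *POPL*, 2016.

[14] T. Hancock, T. Jiang, M. Li, and J. Tromp. Lower bounds on learning decision lists and trees. *Inf. Comput.*, 126(2), 1996.

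[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[16] S. G. Kobourov, M. Löffler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge, and J. Wulms. The influence of dimensions on the complexity of computing decision trees. arXiv:2205.07756, 2022.

[17] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. arXiv:2210.06375, 2022.

[18] C. Koch, C. Strassle, and L.-Y. Tan. Superconstant inapproximability of decision tree learning. arXiv:2407.01402, 2024.

[19] E. L. Lawler. Cutsets and partitions of hypergraphs. *Networks*, 3, 1973.

[20] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8, 1992.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[22] R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

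[23] P. Shati, E. Cohen, and S. McIlraith. Optimal decision trees for interpretable clustering with constraints. arXiv:2301.12671, 2023.

[24] H.-U. Simon. A tight Ω(log log n)-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *FCT*, 1983.

[25] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.
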